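# Sharp convergence conditions for two-level soft thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft thresholding algorithm for the two-level $\ell_1$-norm, which gives a reduced weight $\rho$ to the $K$ largest components, is known to converge to a local minimizer when the sampling matrix satisfies $\|\Phi\|<1$. We weaken this condition to $\|\Phi\|^2+\Lambda_{2K}<2$, where $\Lambda_{2K}$ is the squared norm of $\Phi$ on $2K$-sparse vectors, and obtain R-linear convergence from every starting point. When $\Lambda_{2K}\ll\|\Phi\|^2$, the admissible step size is almost doubled. For every $K\ge1$ and $0\le\rho<1$, the constant 2 cannot be increased. For scaled $m\times n$ Gaussian matrices we also determine, with probability tending to one, the exact threshold on $\|\Phi\|$ for convergence for all data and starting points. It is $\sqrt2$ if $m\le\delta n$ with $\delta<1$ and $K/n$ is below a constant depending on $\delta$. It is $(1+\sqrt\delta)/\sqrt{1+\delta}$ if $m/n\to\delta\ge1$, $K=o(n)$ and $\rho<1$. The convergence statements also cover multi-level weights.

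*Keywords:* Compressed sensing; Non-convex penalty; Thresholding algorithm; Step size; Gaussian matrices

## 1. Introduction

In compressed sensing, a sparse signal is estimated from measurements $b\approx\Phi x$, where $\Phi\in\mathbb R^{m\times n}$. A common approach is to minimize
$$F(x)=\|\Phi x-b\|^2+2\tau L(x),\qquad \tau>0, \tag{1}$$
by alternating a gradient step with a shrinkage operator for the penalty $L$. Here $\|\cdot\|$ is the Euclidean or spectral norm, and $x(i)$ is the $i$th component of $x$. We write
$$\Lambda=\|\Phi\|^2,\qquad \Lambda_{2K}=\max\{\|\Phi z\|^2:\ \|z\|=1,\ \|z\|_{\ell_0}\le2K\}.$$
The gradient step will have size one. Using step size $\eta$ amounts to replacing $(\Phi,b,\tau)$ by $(\sqrt\eta\,\Phi,\sqrt\eta\,b,\eta\tau)$, so a condition on the norm of $\Phi$ is also a condition on the step size. For the $\ell_1$-norm, convergence was proved for $\Lambda<1$ in [1], and it holds for $\Lambda<2$ [2].

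Huang, Liu, Shi, Van Huffel and Suykens [3] introduced the two-level $\ell_1$-norm, which has weight $\rho$ on the $K$ components of largest magnitude and weight one on the others. Their main convergence result [3, Theorem 3] states that the associated thresholding algorithm converges to a local minimizer of (1) if $\Lambda<1$.

Later analyses with a fixed step keep this restriction. It appears in the extension to non-convex sorted $\ell_1$ penalties [4, Theorem 4]. It is also the range of the general theory for bounded sequences in [5], which gives a linear rate when combined with the Kurdyka–Łojasiewicz exponent computed in [6]. Longer steps are allowed in [7,8], provided that they pass a line search.

Larger fixed steps are known for two related problems. Bayram [9] proved convergence for $\Lambda+\alpha<2$ when $\tau L$ is $\alpha$-weakly convex and $\Phi^T\Phi\succeq\alpha\mathbf I$. The two-level penalty has concave kinks, so it is not weakly convex for any $\alpha$. For hard thresholding, $\Lambda_{2K}<1$ is sufficient [10, Theorem 3.6]. That argument needs $K$-sparse iterates, whereas two-level thresholding can produce dense ones.

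Our starting point is that the *jumps* of the two-level shrinkage operator are sparse, even when its values are not. Only the directions of these jumps cause a loss relative to the convex case. This leads to the following results.

- If $\Lambda+\Lambda_{2K}<2$, the unmodified algorithm converges R-linearly to a local minimizer from every starting point (Theorem 1). Since $\Lambda_{2K}\le\Lambda$, this contains [3, Theorem 3]. It is a consequence of a finer condition, $\Lambda<2$ and $\gamma(\Phi)<1$, with $\gamma$ defined in Section 3.2. Boundedness of the iterates is not assumed, even for $\rho=0$.
- For $\rho<1$, the bound is optimal in terms of $\Lambda$ and $\Lambda_{2K}$, up to equality (Theorem 2). For each matrix of full column rank with $\Lambda<2$, the condition $\gamma(\Phi)\le1$ is equivalent to monotonicity of the objective for all data and starting points (Theorem 3).
- For Gaussian matrices with $m\le\delta n$, $\delta<1$, and $K/n$ small enough, the whole convex range $\Lambda<2$ is admissible with probability tending to one. For $m/n\to\delta>1$, $K=o(n)$ and $\rho<1$, the threshold is strictly smaller, and we compute it (Theorem 4).

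Section 2 proves an inequality for the shrinkage operator. Section 3 treats convergence and sharpness for deterministic matrices. Gaussian matrices are studied in Section 4, and Section 5 lists what remains open.

## 2. Two-level $\ell_1$-norm and its shrinkage operator

### 2.1. Penalty and algorithm

We work with the multi-level weights of [4]. Fix $1\le K\le n-1$ and
$$0\le\omega_1\le\dots\le\omega_K\le\omega_{K+1}=\dots=\omega_n=1. \tag{2}$$
Let $\mathcal W$ be the set of rearrangements of $\omega$, and define
$$L(x)=\min_{w\in\mathcal W}\langle w,|x|\rangle ,$$
where $|x|$ is taken componentwise. The *two-level case* is $\omega_1=\dots=\omega_K=\rho$ with $0\le\rho<1$.

We call $w\in\mathcal W$ *adapted* to $y$ if $|y(i)|>|y(j)|$ implies $w(i)\le w(j)$. Such a $w$ attains the minimum defining $L(y)$. Put
$$\mathrm{soft}_w(y)(i)=\mathrm{sgn}(y(i))\,(|y(i)|-\tau w(i))_+,\qquad \mathbb S(y)=\{\mathrm{soft}_w(y): w\text{ adapted to }y\}.$$

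**Algorithm 1** (soft thresholding [3,4]). Given $x_0$, choose for $l=0,1,\dots$
$$x_{l+1}\in\mathbb S(Y(x_l)),\qquad Y(x)=x+\Phi^T(b-\Phi x).$$

In [3], the starting point is $\Phi^Tb$ and ties are broken by a particular rule. We allow any starting point and any choice at ties. Throughout,
$$M=\mathbf I-\Phi^T\Phi,\qquad Q=\mathbf I+M=2\mathbf I-\Phi^T\Phi .$$

### 2.2. An inequality based on the jumps

Let $\mathcal Z$ be the set of vectors $z$ satisfying
$$|z(i)|=\tau\,\bigl|\min\{w'(i),s\}-\min\{w(i),s\}\bigr|,\qquad i=1,\dots,n,$$
for some $w,w'\in\mathcal W$ and $s\ge0$. By (2), every $z\in\mathcal Z$ has at most $2K$ nonzero components.

The following lemma replaces the subgradient inequality of a convex penalty.

**Lemma 1.** *Let $u\in\mathbb S(y)$ and $p=y-u$. There is a finite set $\mathcal Z_0\subset\mathcal Z$ such that, for every $x$, some $z\in\mathcal Z_0$ satisfies*
$$\tau L(x)\ge\tau L(u)+\langle p+z,x-u\rangle+\tfrac12\|z\|^2. \tag{3}$$

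**Proof.** Reorder the components so that $|y(1)|\ge\dots\ge|y(n)|$ and $u=\mathrm{soft}_\omega(y)$. Then $|u|$ is non-increasing, its support is $\{1,\dots,r\}$ for some $r\ge0$, and $\langle p,u\rangle=\tau L(u)$.

Set $s=\max\{\omega_r,|y(r+1)|/\tau\}$, with $\omega_0=0$ and $y(n+1)=0$. Then
$$\omega_i\le s\le|y(i)|/\tau\quad(i\le r),\qquad |y(i)|/\tau\le s\le\omega_i\quad(i>r).$$
Let $w'$ attain $L(x)$, and put $v=\tau\min\{\omega,s\}$ and $v'=\tau\min\{w',s\}$ componentwise. Notice that $|p|\le v$.

The vector $|u|+v$ equals $|y(i)|$ for $i\le r$ and $\tau s$ for $i>r$, so it is non-increasing. The vector $v$ is non-decreasing and $v'$ is a rearrangement of it. The rearrangement inequality therefore gives $\langle v'-v,|u|+v\rangle\ge0$. Since $\|v'\|=\|v\|$,
$$\langle v'-v,|u|\rangle\ge-\langle v'-v,v\rangle=\tfrac12\|v'-v\|^2 .$$
Consequently,
$$\begin{aligned}\tau L(x)-\tau L(u)-\langle p,x-u\rangle&=\tau L(x)-\langle p,x\rangle\ \ge\ \langle v'-v,|x|\rangle\\&\ge\tfrac12\|v'-v\|^2-\langle|v'-v|,|x-u|\rangle .\end{aligned}$$
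Take $z$ with $|z|=|v'-v|$ and with signs opposite to those of $x-u$. As $s$ does not depend on $x$, only finitely many such $z$ occur. □

It is known that $\mathbb S$ solves the proximal problem for $\tau L$; see [3] and [4, Lemma 3]. We include a proof because we need it to give *all* solutions.

**Lemma 2.** *$\mathbb S(y)$ is the set of minimizers of $\frac12\|x-y\|^2+\tau L(x)$.*

**Proof.** For $u\in\mathbb S(y)$, inequality (3) shows that the value at $x$ exceeds the value at $u$ by at least $\frac12\|x-u+z\|^2\ge0$.

Conversely, let $x$ be a minimizer and let $w$ attain $L(x)$. Then $(x,w)$ jointly minimizes $\frac12\|x-y\|^2+\tau\langle w,|x|\rangle$. Hence $x=\mathrm{soft}_w(y)$, and $w$ maximizes $\sum_i(|y(i)|-\tau w(i))_+^2$ over $\mathcal W$.

Suppose $|y(i)|>|y(j)|$ and $w(i)>w(j)$. Exchanging these weights changes the sum by $\psi(|y(i)|)-\psi(|y(j)|)$, where
$$\psi(t)=(t-\tau w(j))_+^2-(t-\tau w(i))_+^2 .$$
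This function vanishes up to $\tau w(j)$ and is strictly increasing afterwards. Maximality forces $|y(i)|\le\tau w(j)$, so the exchange alters neither the sum nor $\mathrm{soft}_w(y)$. Each exchange strictly lowers $\langle w,|y|\rangle$, so finitely many exchanges give an adapted weight vector. □

## 3. Convergence of the thresholding algorithm

### 3.1. Fixed points and two-cycles

A *fixed point* satisfies $x\in\mathbb S(Y(x))$. A *two-cycle* is a pair $x\ne x'$ with $x\in\mathbb S(Y(x'))$ and $x'\in\mathbb S(Y(x))$. Define
$$J(d)=\sup_{z\in\mathcal Z\setminus\{0\}}\frac{\langle z,d\rangle^2}{\|z\|^2},$$
where a supremum over the empty set is zero.

**Lemma 3.** *If $u\in\mathbb S(Y(x))$ and $d=u-x$, then*
$$F(x)-F(u)\ge d^TQd-J(d). \tag{4}$$
*Moreover, every fixed point is a local minimizer of $F$.*

The second assertion is known; see [3, Theorem 2] and [4, Lemma 5].

**Proof.** Put $p=Y(x)-u=-d-\Phi^T(\Phi x-b)$. Expanding the squares gives
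$$F(x)-F(u)=d^TQd+2\bigl(\tau L(x)-\tau L(u)-\langle p,x-u\rangle\bigr). \tag{5}$$
By (3), the last term is at least $\|z\|^2-2\langle z,d\rangle\ge-J(d)$.

If $u$ is a fixed point, apply (3) with $p=-\Phi^T(\Phi u-b)$. For every $x$ we obtain
$$F(x)-F(u)\ge\|\Phi(x-u)\|^2+2\langle z,x-u\rangle+\|z\|^2 .$$
Since $z$ lies in a finite set, the right side is non-negative for $x$ near $u$. □

For $\Lambda\ge1$ the objective need not decrease, so we use a function of two consecutive iterates. This device comes from the theory of symmetric networks with parallel updates [11,12]. The rate is obtained by an error bound argument in the manner of [13,6].

We need Robinson's theorem [14]: if the graph of a set-valued map $P$ between Euclidean spaces is a finite union of convex polyhedra, then there is a constant $C$ such that, for all sufficiently small $v$, every point of $P(v)$ lies within distance $C\|v\|$ of a point of $P(0)$.

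**Lemma 4.** *Let $\Lambda<2$, and suppose that there is no two-cycle for the given $b$, $\tau$ and $\omega$. Then every sequence generated by Algorithm 1 converges to a local minimizer $x^*$ of $F$. The convergence is R-linear: $\|x_l-x^*\|=O(q^l)$ for some $q<1$.*

**Proof.** For $w,w'\in\mathcal W$, let
$$E_{w,w'}(x,x')=\Bigl\|\Phi\frac{x+x'}2-b\Bigr\|^2+\tfrac14(x-x')^TQ(x-x')+\tau\langle w,|x|\rangle+\tau\langle w',|x'|\rangle .$$
These functions are convex and non-negative, because $Q\succ0$. Their minimum $E$ over $w,w'$ is continuous and symmetric.

The quadratic part equals $\langle\Phi x-b,\Phi x'-b\rangle+\frac12\|x-x'\|^2$. As a function of $x$, this is $\frac12\|x-Y(x')\|^2$ plus a constant. By Lemma 2,
$$\mathbb S(Y(x'))=\arg\min_xE(x,x'). \tag{6}$$

*Step 1: decrease of $E$.* Let $w_l$ attain $L(x_l)$. For $l\ge1$ put
$$\mathcal E_l=E(x_{l-1},x_l),\quad f_l=E_{w_{l-1},w_l},\quad \tilde x_l=\mathrm{soft}_{w_{l-1}}(Y(x_l)),\quad \varepsilon_l=\|\tilde x_l-x_{l-1}\|.$$
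The point $\tilde x_l$ minimizes the 1-strongly convex function $f_l(\cdot,x_l)$. Together with (6), this gives
$$\mathcal E_{l+1}\le f_l(\tilde x_l,x_l)\le\mathcal E_l-\tfrac12\varepsilon_l^2. \tag{7}$$
Thus $\mathcal E_l$ decreases to a limit $\mathcal E_\infty$, and $\varepsilon_l\to0$.

*Step 2: geometric decay of $\varepsilon_l$.* By (6), $x_l$ minimizes $E(x_{l-1},\cdot)$, and hence also $f_l(x_{l-1},\cdot)$. Replacing $x_{l-1}$ by $\tilde x_l$ changes the gradient of the quadratic part in the second variable by $M(x_{l-1}-\tilde x_l)$. Since $\|M\|\le1$, the function $f_l$ has a subgradient of norm at most $\varepsilon_l$ at $\zeta_l=(\tilde x_l,x_l)$.

Apply Robinson's theorem to the finitely many maps $(\partial E_{w,w'})^{-1}$. For large $l$, it gives a minimizer $\bar\zeta_l$ of $f_l$ with
$$\|\zeta_l-\bar\zeta_l\|\le C\varepsilon_l,\qquad 0\le f_l(\zeta_l)-\min f_l\le C\varepsilon_l^2, \tag{8}$$
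where the second bound follows from the first by convexity. By (7) and (8), $\min f_l\to\mathcal E_\infty$. These minima take finitely many values, so $\min f_l=\mathcal E_\infty$ for large $l$. Therefore
$$\mathcal E_{l+1}-\mathcal E_\infty\le C\varepsilon_l^2\le2C(\mathcal E_l-\mathcal E_{l+1}).$$
It follows that $\mathcal E_l-\mathcal E_\infty$ and $\varepsilon_l$ are bounded by geometrically decaying sequences.

*Step 3: boundedness.* We have $\tau L(x_l)\le\mathcal E_1$ for all $l$. Hence there is a constant $B$ such that $|x_l(i)|\le B$ whenever $w_l(i)>0$. Also,
$$|x_{l+1}(i)|\le|Y(x_l)(i)|\le|\tilde x_l(i)|+\tau w_{l-1}(i).$$
Considering the cases $w_{l-1}(i)=0$ and $w_{l-1}(i)>0$ separately, we get
$$|x_{l+1}(i)|\le\max\{|x_{l-1}(i)|,B+\tau\}+\varepsilon_l .$$
As $\sum_l\varepsilon_l<\infty$, the iterates are bounded.

*Step 4: convergence.* Let $f$ be any function occurring infinitely often among the $f_l$. Along a subsequence with $f_l=f$, the pair $(x_{l-1},x_l)$ tends to some $(x,x')$. By continuity, $x'$ minimizes $E(x,\cdot)$. Moreover,
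$$E(x_{l-1},x_l)-\min_uE(u,x_l)=\mathcal E_l-\mathcal E_{l+1}\to0,$$
so $x$ minimizes $E(\cdot,x')$. There is no two-cycle, so (6) shows that $x=x'$ is a fixed point. Furthermore, $f(x,x)=\mathcal E_\infty=\min f$.

Because $Q\succ0$, the difference of the two arguments is the same at all minimizers of $f$. This difference is therefore zero. Now (8) gives $\|x_l-x_{l-1}\|\le(1+2C)\varepsilon_l$ for all large $l$. The sequence thus converges R-linearly. Its limit is the fixed point just found, which is a local minimizer by Lemma 3. □

### 3.2. Convergence condition

For $\Lambda<2$, define
$$\gamma(\Phi)=\sup_{z\in\mathcal Z\setminus\{0\}}\frac{z^TQ^{-1}z}{\|z\|^2}.$$
This number does not depend on $\tau$.

**Theorem 1.** *Let the weights satisfy (2). Suppose that*
$$\Lambda+\Lambda_{2K}<2, \tag{9}$$
*or, more generally, that $\Lambda<2$ and $\gamma(\Phi)<1$. Then, for all $b$, $\tau$ and $x_0$, every sequence generated by Algorithm 1 converges R-linearly to a local minimizer of (1), and*
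$$F(x_l)-F(x_{l+1})\ge(1-\gamma(\Phi))(2-\Lambda)\|x_{l+1}-x_l\|^2. \tag{10}$$

**Proof.** The Cauchy–Schwarz inequality gives $\langle z,d\rangle^2\le(z^TQ^{-1}z)(d^TQd)$. Hence (4) implies
$$F(x)-F(u)\ge(1-\gamma(\Phi))\,d^TQd. \tag{11}$$
If $\gamma(\Phi)<1$, this proves (10) and excludes two-cycles. Lemma 4 then gives convergence.

It remains to show that (9) implies $\gamma(\Phi)<1$. For $0\le\lambda\le\Lambda$,
$$\frac1{2-\lambda}=\frac12+\frac{\lambda}{2(2-\lambda)}\le\frac12+\frac\lambda{2(2-\Lambda)} .$$
Applying this to the eigenvalues of $\Phi^T\Phi$, and using that the vectors in $\mathcal Z$ are $2K$-sparse, we obtain
$$\gamma(\Phi)\le\frac12+\frac{\Lambda_{2K}}{2(2-\Lambda)}<1 .\qquad\square$$

In terms of step sizes, Theorem 1 replaces $\eta<1/\Lambda$ by
$$\eta<\frac2{\Lambda+\Lambda_{2K}} .$$
For example, let $\Phi$ have unit columns and a restricted isometry constant of order $2K$ below one. Then $\Lambda\ge n/m$ and $\Lambda_{2K}<2$, so the step size limit is multiplied by at least $2/(1+2m/n)$.

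### 3.3. Sharpness

We first note that **for every matrix with $\Lambda>2$, the algorithm diverges for some $b$.** Let $v$ be a unit eigenvector of $\Phi^T\Phi$ for $\Lambda$. Choose $b$ with $\Phi^Tb=\beta v$, and start at $x_0=\Phi^Tb$. Shrinkage moves a vector by at most $\tau\sqrt n$, so $t_l=\langle v,x_l\rangle-\beta/\Lambda$ satisfies
$$|t_{l+1}|\ge(\Lambda-1)|t_l|-\tau\sqrt n,\qquad t_0=\beta(1-1/\Lambda).$$
For large $\beta$ we get $|t_l|\to\infty$.

In the range $\Lambda<2$, the next theorem shows that (9) is optimal along its whole boundary, even for the starting point used in [3].

**Theorem 2.** *Consider the two-level case, with any $K\ge1$, $0\le\rho<1$ and $\tau>0$. Let $0<\mu\le\Lambda<2$ and $\Lambda+\mu>2$. There are $n$, a matrix $\Phi\in\mathbb R^{4\times n}$ with $\|\Phi\|^2=\Lambda$ and $\Lambda_{2K}\le\mu$, and a vector $b$, such that the sequence started at $x_0=\Phi^Tb$ is uniquely determined and does not converge.*

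**Proof.** Put $\lambda=\Lambda-1\in(0,1)$, and choose $\alpha$ with $2-\Lambda<\alpha\Lambda<\mu$. Then $0<\alpha<1$.

*The matrix.* Let $n=2K+N$ with $N$ divisible by 4, and let $T=\{1,\dots,2K\}$. Let $e$ equal $1/\sqrt{2K}$ on the first half of $T$, $-1/\sqrt{2K}$ on the second half, and zero elsewhere. Let $f_1,f_2$ be orthogonal vectors supported on $T^c$, with entries $\pm1/\sqrt N$ there and with zero sums. For $0<\theta<1$, define the orthonormal vectors
$$v_1=\sqrt\alpha\,e+\sqrt{1-\alpha}\,f_1,\qquad v_2=\theta\bigl(\sqrt{1-\alpha}\,e-\sqrt\alpha\,f_1\bigr)+\sqrt{1-\theta^2}\,f_2 .$$
Let $\Phi$ have the mutually orthogonal rows
$$\sqrt\Lambda\,v_1^T,\qquad v_2^T,\qquad \theta\mathbf 1_T^T/\sqrt{2K},\qquad\theta\mathbf 1_{T^c}^T/\sqrt N .$$
Then $\|\Phi\|^2=\Lambda$. For small $\theta$ and large $N$,
$$\Lambda_{2K}\le\Lambda\bigl(\sqrt\alpha+\sqrt{2K/N}\bigr)^2+\bigl(\theta+\sqrt{2K/N}\bigr)^2+\theta^2\le\mu .$$
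We have $Mv_1=-\lambda v_1$ and $Mv_2=0$. Moreover, $e=\sqrt\alpha\,v_1+\theta\sqrt{1-\alpha}\,v_2+e_0$, where $Me_0=e_0$ and $\|e_0\|^2\le1-\alpha$.

*A candidate sequence.* Choose $b$ such that
$$c=\Phi^Tb=\beta_1v_1+\beta_2v_2+B_1\mathbf 1_T+B_2\mathbf 1_{T^c},$$
with coefficients to be fixed below. Put $\bar w=\frac{1+\rho}2\mathbf 1_T+\mathbf 1_{T^c}$ and $A=(1-\rho)\tau\sqrt{2K}/2$, and define
$$x_0=c,\qquad y_l=Mx_l+c,\qquad x_{l+1}=y_l-\tau\bar w+(-1)^lAe. \tag{12}$$
This is the sequence of Algorithm 1 provided that two conditions hold. All components of $y_l$ must exceed $\tau$. Its $K$ largest components must form the first half of $T$ for even $l$ and the second half for odd $l$.

The projection of $y_l$ onto $\mathrm{span}(e,f_1,f_2)$ is
$$h_l=\sum_{j=0}^{l+1}M^j(\beta_1v_1+\beta_2v_2)+A\sum_{j=1}^l(-1)^{l-j}M^je .$$
Take $\beta_1=-A\sqrt\alpha\,(1+\lambda)/(\lambda(1-\lambda))$. When the geometric series are summed, the terms in $(-\lambda)^l$ cancel, leaving
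$$h_l=\bar h+(-1)^lA\Bigl(\frac{\sqrt\alpha\,\lambda}{1-\lambda}v_1-\frac{e_0}2\Bigr),\qquad \bar h=\frac{\beta_1v_1}{1+\lambda}+\beta_2v_2+\frac{Ae_0}2 .$$
Since $\langle e,v_2\rangle\ne0$, we can choose $\beta_2$ with $\langle e,\bar h\rangle=0$. Then
$$\langle e,y_l\rangle=(-1)^lA\Bigl(\frac{\alpha\lambda}{1-\lambda}-\frac{\|e_0\|^2}2\Bigr). \tag{13}$$
The bracket is positive, because $\alpha\Lambda>2-\Lambda$ is equivalent to $2\alpha\lambda>(1-\alpha)(1-\lambda)$.

*Verification.* Write $y_l=h_l+a_l\mathbf 1_T+a'_l\mathbf 1_{T^c}$. The matrix $M$ multiplies both indicator vectors by $1-\theta^2$. If $B_1\ge B_2\ge\tau$, induction in (12) gives $a'_l\ge B_2$ and $a_l-a'_l\ge B_1-B_2$.

The number $H=\sup_l\|h_l\|_{\ell_\infty}$ is finite and independent of $B_1,B_2$. Choose $B_2>\tau+H$ and $B_1>B_2+2H$. Then all components of $y_l$ exceed $\tau$, and those in $T$ exceed all the others. On $T$ we have $h_l=\langle e,y_l\rangle e$, so (13) gives the required strict ordering of the two halves. Thus (12) is the unique sequence of Algorithm 1. By (13), it does not converge. □

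We next consider an individual matrix. In the two-level case, the nonzero vectors of $\mathcal Z$ are, up to scaling, exactly the vectors in $\{0,\pm1\}^n$ with $2j$ nonzero components, where $1\le j\le\min\{K,n-K\}$. Thus $\gamma(\Phi)$ is the maximum over these $j$ of
$$\gamma_j=\max\bigl\{z^TQ^{-1}z/(2j):\ z\in\{0,\pm1\}^n,\ \|z\|_{\ell_0}=2j\bigr\}.$$

**Theorem 3.** *Consider the two-level case, and let $\Phi$ have full column rank and $\Lambda<2$.*

*(a) The objective is non-increasing along Algorithm 1 for all $b$ and $x_0$ if and only if $\gamma(\Phi)\le1$.*

*(b) If $\gamma_1>1$, then for some $b$ there is a two-cycle on which $\mathbb S$ is single-valued.*

*In particular, for $K=1$ the condition $\gamma(\Phi)<1$ is, up to equality, necessary and sufficient for convergence for all $b$ and $x_0$.*

**Proof.** Sufficiency in (a) follows from (11). For the other claims, suppose $\gamma_j>1$ and let $z$ attain it.

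Split the support of $z$ into sets $P,N$ of size $j$, and take a further set $C$ of $K-j$ indices. Let $w$ equal $\rho$ on $P\cup C$ and $w'$ equal $\rho$ on $N\cup C$, with weight one elsewhere. Let $\sigma$ equal $z$ on $P$, $-z$ on $N$, and one elsewhere. With componentwise products, put
$$p=\tau\sigma w,\qquad p'=\tau\sigma w',\qquad a=(1-\rho)\tau,\qquad d=aQ^{-1}z .$$
Then $p'-p=az=Qd$.

Fix $0<t<a(\gamma_j-1)$. Let $y$ have signs $\sigma$ and magnitudes $3B$ on $C$, $2B+t$ on $P$, $2B$ on $N$, and $B$ elsewhere. For large $B$, we have $\mathbb S(y)=\{u\}$ with $u=y-p$, and $x=u-d$ has signs $\sigma$. Since $\Phi^T$ is onto, we can choose $b$ with $Y(x)=y$.

Now $\tau L(u)=\langle p,u\rangle$, $\tau L(x)\le\langle p',x\rangle$, and $\langle z,x\rangle=j(t+a-2a\gamma_j)$. By (5),
$$F(x)-F(u)\le d^TQd+2a\langle z,x\rangle=2ja\bigl(t-a(\gamma_j-1)\bigr)<0 .$$
This proves (a).

Next, $Y(u)=y+Md=x+p+Qd=x+p'$, and
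$$\langle z,Y(u)\rangle=j\bigl(t-2a(\gamma_j-1)\bigr)<0 .$$
For $j=1$ and large $B$, this says that the component of $Y(u)$ in $N$ has strictly larger magnitude than the one in $P$. The $K$ largest components then form $N\cup C$, so $\mathbb S(Y(u))=\{x\}$. This proves (b). □

## 4. Gaussian sampling matrices

We call $\Phi$ *convergent* for given weights if, for all $b$, $\tau$ and $x_0$, every sequence of Algorithm 1 converges R-linearly to a local minimizer of (1).

In the two-level case $\mathcal Z$ spans $\mathbb R^n$, so $\gamma(\Phi)\to\infty$ when a matrix is scaled up to $\Lambda=2$. Theorem 1 therefore never covers the whole range $\Lambda<2$. For $m<n$, however, a two-cycle must satisfy an additional constraint involving the row space of $\Phi$.

For a unit vector $d$, let $q(d)$ be the norm that remains after deleting its $2K$ components of largest magnitude.

**Lemma 5.** *Let $\Lambda<2$, let $(x,x')$ be a two-cycle, and put $d=(x-x')/\|x-x'\|$. Then*
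$$\|\Phi d\|^2\ge1+q(d)^2. \tag{14}$$
*Moreover, some $g$ in the row space of $\Phi$ satisfies $\|g\|_{\ell_\infty}\le1$ and*
$$\sum_i(1-|g(i)|)\,|d(i)|\le2\sqrt{2K}. \tag{15}$$

**Proof.** Adding (4) for the two steps gives $d^TQd\le J(d)\le1-q(d)^2$, which is (14).

Let $p=Y(x')-x$ and $p'=Y(x)-x'$. Their components are bounded by $\tau$ in magnitude, and
$$p'-p=Q(x-x'),\qquad g:=\frac{p+p'}{2\tau}=\frac{\Phi^T(2b-\Phi x-\Phi x')}{2\tau}.$$
Let $T_0$ be the set of indices that receive a weight below one in either step. Then $|T_0|\le2K$. For $i\notin T_0$, we have $p(i)x(i)=\tau|x(i)|$ and $p'(i)x'(i)=\tau|x'(i)|$. Since $p-p'=2(p-\tau g)=-2(p'-\tau g)$, it follows that
$$(p(i)-p'(i))(x(i)-x'(i))\ge2\tau(1-|g(i)|)\,(|x(i)|+|x'(i)|).$$
For $i\in T_0$, the left side is at least $-2\tau|x(i)-x'(i)|$. Its sum over all $i$ is $-(x-x')^TQ(x-x')\le0$. Therefore
$$\sum_{i\notin T_0}(1-|g(i)|)|d(i)|\le\sum_{i\in T_0}|d(i)|\le\sqrt{2K}.$$
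Adding the terms in $T_0$ gives (15). □

Let $X\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^n$ have independent standard normal entries. We write $\xi_T$ for the restriction of $\xi$ to $T$, and use the following standard facts.

**(G1)** For a fixed nonempty set $D$ of unit vectors, with probability at least $1-\exp(-t^2/2)$,
$$\sup_{d\in D}\|Xd\|\le\sqrt m+\mathbb E\sup_{d\in D}\langle\xi,d\rangle+t .$$
This is the Chevet–Gordon inequality combined with Gaussian concentration [15,16].

**(G2)** For an absolute constant $C_0$, we have $\mathbb E\max_{|T|\le2K}\|\xi_T\|\le C_0\sqrt{K\log(\mathrm en/K)}$ [16].

**(G3)** If $m/n$ is bounded, then $\|X\|/\sqrt n-1-\sqrt{m/n}\to0$ in probability. If $n/m\to r\in(0,1)$, the spectral distribution of $X^TX/m$ converges to the Marchenko–Pastur law $\nu_r$. For $\zeta>(1+\sqrt r)^2$, this law satisfies [17]
$$\int\frac{d\nu_r(\lambda)}{\zeta-\lambda}=\frac{\zeta+r-1-\sqrt{(\zeta-1-r)^2-4r}}{2r\zeta}.$$

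**Theorem 4.** *The following statements hold with probability tending to one as $n\to\infty$.*

*(a) For every $\delta\in(0,1)$ there is $\kappa>0$ such that, if $m\le\delta n$ and $K\le\kappa n$, every positive multiple $\Phi$ of $X$ with $\|\Phi\|<\sqrt2$ is convergent for all weights (2). No multiple with $\|\Phi\|>\sqrt2$ is convergent.*

*(b) Let $m/n\to\delta\in[1,\infty)$, $1\le K=o(n)$, and $\Phi=\sqrt\Lambda\,X/\|X\|$ with $\Lambda>0$ fixed. Put*
$$\Lambda^*=\frac{(1+\sqrt\delta)^2}{1+\delta}.$$
*If $\Lambda<\Lambda^*$, then $\Phi$ is convergent for all weights (2). If $\Lambda>\Lambda^*$, then $\Phi$ is not convergent in the two-level case, for any $0\le\rho<1$.*

**Proof.** Failure for $\Lambda>2$ was shown in Section 3.3. The positive assertions concern $\Lambda<2$, so by Lemma 4 it suffices to exclude two-cycles. Write $s=\sqrt{m/n}$.

*Step 1: a uniform estimate.* Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. Let $D$ be a deterministic set of unit vectors such that
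$$\mathbb E\sup\{\langle\xi,d\rangle:d\in D,\ q(d)\le q\}\le(\theta q+\varepsilon)\sqrt n\qquad(0\le q\le1). \tag{16}$$
Apply (G1) with $t=\varepsilon\sqrt n$, for $q$ in a finite grid of $[0,1]$ with mesh at most $\varepsilon$. Together with (G3), this shows that, with probability tending to one,
$$\|X\|\ge(1+s-\varepsilon)\sqrt n,\qquad\|Xd\|\le(s+\theta q(d)+3\varepsilon)\sqrt n\quad\text{for all }d\in D .$$
On this event, suppose that a multiple $\Phi$ of $X$ with $\Lambda<2$ has a two-cycle with direction $d\in D$. Then (14) gives
$$1+s-\varepsilon\le\sqrt\Lambda\,\Bigl(\frac{s+\theta q}{\sqrt{1+q^2}}+3\varepsilon\Bigr),\qquad q=q(d). \tag{17}$$
The event does not depend on the scaling, on $b$ or $\tau$, or on the weights.

*Step 2: convergence in (b).* Take $D$ to be the whole sphere and $\theta=1$. Since
$$\langle\xi,d\rangle\le\max_{|T|\le2K}\|\xi_T\|+q(d)\|\xi\|,$$
(G2) gives (16) for any fixed $\varepsilon$ and all large $n$. By the Cauchy–Schwarz inequality, $(s+q)/\sqrt{1+q^2}\le\sqrt{1+s^2}$. If $\Lambda<\Lambda^*$, then (17) is impossible for small $\varepsilon$ and large $n$.

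*Step 3: the row space in (a).* The row space $V$ of $X$ is a uniformly distributed subspace of dimension $m$. The squared distance of a fixed unit vector from $V$ has the law of $\sum_{i\le n-m}\xi(i)^2/\|\xi\|^2$. By the Chernoff bounds for chi-squared variables, the probability that this distance is at most a small constant $c$ is bounded by
$$\mathbb P(\chi^2_{n-m}\le8c^2n)+\mathbb P(\chi_n^2\ge8n)\le\Bigl(\frac{8\mathrm ec^2}{1-\delta}\Bigr)^{(1-\delta)n/2}+(8\mathrm e^{-7})^{n/2}.$$
Fix $c=c(\delta)\in(0,1)$ so that this is at most $2\cdot4^{-n}$. By a union bound, with probability at least $1-2^{1-n}$, every vector of $\{\pm1\}^n$ has distance at least $c\sqrt n$ from $V$.

On this event, every $g\in V$ with $\|g\|_{\ell_\infty}\le1$ satisfies $\sum_i(1-|g(i)|)^2\ge c^2n$. Put $\beta=c^2/4$. Then the set $G=\{i:1-|g(i)|\ge c/2\}$ has at least $3\beta n$ elements.

For the vectors $d$ and $g$ of a two-cycle, (15) gives $\|d_G\|_{\ell_1}\le4\sqrt{2K}/c$. Let $k=\lceil\beta n\rceil$, so that $|G|\ge2k$ for large $n$. Let $Z\subset G$ index the $k$ smallest magnitudes of $d$ on $G$. Each of them is at most $\|d_G\|_{\ell_1}/k$. Hence
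$$\|d_Z\|\le\|d_G\|_{\ell_1}/\sqrt k\le\varepsilon_1:=8\sqrt{2\kappa}/c^2 .$$
The direction of every two-cycle therefore lies in the deterministic set
$$D=\{d:\|d\|=1,\ \|d_Z\|\le\varepsilon_1\text{ for some }Z\text{ with }|Z|=k\}.$$

*Step 4: convergence in (a).* For $d\in D$,
$$\langle\xi,d\rangle\le\max_{|T|\le2K}\|\xi_T\|+\varepsilon_1\|\xi\|+q(d)\max_{|Z|=k}\|\xi_{Z^c}\| .$$
The expected number of indices with $|\xi(i)|<\beta/2$ is at most $\beta n/2$. The sum of the $k$ smallest squares $\xi(i)^2$ thus has expectation at least $(\beta^2/4)(k-\beta n/2)\ge\beta^3n/8$. Consequently,
$$\mathbb E\max_{|Z|=k}\|\xi_{Z^c}\|\le\theta\sqrt n,\qquad\theta:=\max\bigl\{\sqrt{1-\beta^3/8},\sqrt\delta\bigr\}<1 .$$
Put $\varepsilon=(1-\theta)/6$. Choose $\kappa\in(0,1/2)$, depending only on $\delta$, such that $C_0\sqrt{\kappa\log(\mathrm e/\kappa)}+\varepsilon_1\le\varepsilon$. Then (16) holds.

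Since $s\le\theta$ and $q\le1$,
$$s+\theta q\le\frac{(s+\theta)(1+q)}2\le\frac{s+\theta}{\sqrt2}\sqrt{1+q^2}.$$
For $\Lambda<2$, inequality (17) would give $1-\theta\le(1+3\sqrt2)\varepsilon<6\varepsilon$, a contradiction. This proves (a).

*Step 5: failure in (b).* Only $\delta>1$ and $\Lambda^*<\Lambda\le2$ remain. For large $n$, the matrix $\Phi$ almost surely has full column rank.

First let $\Lambda<2$, and put $r=1/\delta$ and $\eta=\Lambda/(1+\sqrt r)^2$. Averaging over the vectors in the definition of $\gamma_1$ and using (G3), we obtain
$$\gamma_1\ge\frac1n\operatorname{tr}Q^{-1}\ \longrightarrow\ \int\frac{d\nu_r(\lambda)}{2-\eta\lambda}\quad\text{in probability.}$$
The integral is strictly increasing in $\Lambda$. At $\Lambda=\Lambda^*$ we have $\eta=1/(1+r)$, and (G3) with $\zeta=2(1+r)$ shows that the integral equals one. Hence $\gamma_1>1$ with probability tending to one, and Theorem 3(b) gives a two-cycle.

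Finally let $\Lambda=2$, and take a unit vector $v$ with $Mv=-v$. Let $\bar x$ have large, widely separated positive components. Since $\Phi^T$ is onto, we can choose $b$ so that $\bar x$ is a fixed point. Then $Y(\bar x\pm v)=Y(\bar x)\mp v$, with signs and ordering unchanged. Thus $\bar x+v$ and $\bar x-v$ form a two-cycle. □

As $\delta\to\infty$, the threshold $\Lambda^*$ decreases to one. Among Gaussian matrices with $K=o(n)$, the condition of [3] is therefore asymptotically tight only for heavily overdetermined systems. In the underdetermined regime of Theorem 4(a), it is too restrictive by exactly a factor of two in the step size.

## 5. Conclusion and further study

The sparsity of the jumps of the two-level shrinkage operator allows the condition $\|\Phi\|<1$ to be replaced by $\|\Phi\|^2+\Lambda_{2K}<2$, with R-linear convergence to a local minimizer. Up to equality, no better condition exists in terms of these two norms. For Gaussian matrices with $m/n$ bounded below one and $K/n$ small enough, the algorithm tolerates the same step sizes as convex soft thresholding.

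Several questions remain. We have not treated equality at the thresholds. The constant $\kappa$ in Theorem 4(a) is small, and its best value is unknown. For a fixed matrix of full column rank and $K>1$, Theorems 1 and 3 do not decide convergence when $\gamma_1\le1\le\gamma(\Phi)$. Finally, the linear rate comes from a polyhedral error bound and depends on the problem data, so explicit rates for random matrices would be useful.

## References

[1] I. Daubechies, M. Defrise, C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, Commun. Pure Appl. Math. 57 (2004) 1413–1457.

[2] P.L. Combettes, V.R. Wajs, Signal recovery by proximal forward-backward splitting, Multiscale Model. Simul. 4 (2005) 1168–1200.

[3] X. Huang, Y. Liu, L. Shi, S. Van Huffel, J.A.K. Suykens, Two-level $\ell_1$ minimization for compressed sensing, Signal Process. 108 (2015) 459–475.

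[4] X. Huang, L. Shi, M. Yan, Nonconvex sorted $\ell_1$ minimization for sparse approximation, arXiv:1409.8179.

[5] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, Math. Program. 137 (2013) 91–129.

[6] G. Li, T.K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018) 1199–1232.

[7] Z. Lu, X. Li, Sparse recovery via partial regularization: models, theory, and algorithms, Math. Oper. Res. 43 (2018) 1290–1316.

[8] S. Nakayama, J. Gotoh, On the superiority of PGMs to PDCAs in nonsmooth nonconvex sparse regression, arXiv:2007.01169.

[9] İ. Bayram, On the convergence of the iterative shrinkage/thresholding algorithm with a weakly convex penalty, arXiv:1510.07821.

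[10] C. Cartis, A. Thompson, A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing, arXiv:1309.5406.

[11] E. Goles, J. Olivos, Periodic behaviour of generalized threshold functions, Discrete Math. 30 (1980) 187–189.

[12] C.M. Marcus, R.M. Westervelt, Dynamics of iterated-map neural networks, Phys. Rev. A 40 (1989) 501–504.

[13] Z.-Q. Luo, P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, SIAM J. Control Optim. 30 (1992) 408–425.

[14] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Program. Study 14 (1981) 206–214.

[15] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[17] Z. Bai, J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, second ed., Springer, New York, 2010.
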